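\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathsf{poly}}

\title{Fair Kidney Exchange in Few Rounds of Exact Optimization:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Khare, and Shmoys show that an exact solver for maximum-weight kidney exchange can be turned into a $(1-\epsilon)$-optimal lottery for any nonnegative, nondecreasing, concave fairness function of the $n$ inclusion probabilities. Their algorithm calls the solver polynomially many times in sequence. We give a randomized polynomial-time algorithm with the same guarantee whose calls form only $\kappa\cdot\poly(\log n,1/\epsilon)$ parallel rounds. Here $\kappa$ is the least $k$ such that some $k$ packings together contain all but at most $k$ vertices of every packing. This parameter never exceeds $\lceil\sqrt n\rceil$ or the number of pairs in a largest packing. It is $O(\rho^{-1}\log n)$ when some lottery includes every pair with probability at least $\rho$.

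We also prove that linear dependence on $\kappa$ is necessary, for $\kappa$ up to order $(n/\log n)^{3/7}$, when the packings are accessible only through polynomially many solver calls per round. The lower bound uses a specially constructed concave fairness function and holds for every constant approximation ratio.
\end{abstract}

\section{Introduction}
A patient whose willing donor is incompatible can still receive a kidney by trading donors with other patients. Exchange programs arrange such trades along vertex-disjoint cycles and paths of a compatibility graph, and we call such a collection a packing. Finding a best packing is NP-hard once cycles of length at most three are allowed \citep{ABS}, so programs rely on integer programming. Usually many packings are equally acceptable, although they serve different patients. A program can therefore draw a packing from a lottery, chosen to maximize a fairness function of the probabilities with which the $n$ patient-donor pairs are included.

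General methods for computing this lottery run the solver repeatedly with different vertex weights. Their cost can be measured by
\begin{enumerate}
\item[(C1)] the total number of solver calls, or
\item[(C2)] the number of rounds, where a round is a batch of calls that can run at the same time.
\end{enumerate}
When calls are slow and machines are plentiful, (C2) determines how long the program waits.

Roth, S\"onmez, and \"Unver \citep{RSU} constructed fair lotteries for pairwise exchange from the structure of maximum matchings. For richer families the usual tool is column generation \citep{FGGHP,DGHL}, and Hartman et al.\ \citep{HAHS} give a general reduction from leximin lotteries to weighted optimization. Our starting point is Theorem~1 of Chang, Khare, and Shmoys \citep{CKS}. It gives a $(1-\epsilon)$-approximation for every concave increasing fairness function with $\poly(n,1/\epsilon)$ calls, by running a packing-covering algorithm \citep{PST} inside the ellipsoid method.

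Convex optimization offers good bounds for (C1). Halbey, Welzel, and Pokutta \citep{HWP} use $\widetilde O(n^2)$ calls for general convex objectives, and a fast cutting-plane method \citep{LSW} applied to the dual uses $\widetilde O(n)$, where $\widetilde O$ hides logarithmic factors. Little room remains there, since a fair lottery may need $\Omega(n)$ different packings.

For (C2), the parallel algorithms for positive linear programs \citep{LN,Young,DK} do not apply directly, because they multiply by a matrix that here has one column per packing. Chakrabarty et al.\ \citep{CGJS} minimize an $\ell_\infty$-Lipschitz convex function over a cube to additive error $\epsilon$ in $\widetilde O(n^{1/3}\epsilon^{-2/3})$ rounds. For constant $\epsilon$ this matches a lower bound of Nemirovski \citep{Nem}. We need multiplicative error, however. If packings cover up to $s$ pairs, applying their result directly to the dual problem gives $\widetilde O(n^{1/3}(s/\epsilon)^{2/3})$ rounds, which is linear in $n$ when $s$ is.

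\paragraph{Our contributions.}
We show that the guarantee of \citep[Theorem 1]{CKS}, for the same fairness functions, can be obtained by a randomized algorithm in $\kappa\cdot\poly(\log n,1/\epsilon)$ rounds of calls to an exact solver, with polynomial total work (Theorem~\ref{thm:main}). The \emph{covering index} $\kappa$ is defined in Section~\ref{sec:index}. It satisfies
\[
\kappa\le\min\{\,\lceil\sqrt n\rceil,\ s,\ 1+\rho^{-1}\ln n\,\},
\]
where $\rho$ is the maximin inclusion probability. For fixed $\epsilon$ the number of rounds is thus always sublinear in $n$. It is polylogarithmic when a polylogarithmic number of packings cover the easily matched pairs and each packing contains only polylogarithmically many of the others.

We then show that $\Omega(\kappa)$ rounds are necessary in the black-box model, for $\kappa$ up to order $(n/\log n)^{3/7}$ (Theorem~\ref{thm:lower}). In particular, general concave fairness at constant accuracy needs polynomially more than the $\widetilde\Theta(n^{1/3})$ rounds of convex minimization over the cube.

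The algorithm uses several known tools. It follows the perturbed leader \citep{KV,NB}, estimating the expected leader by parallel sampling as in \citep{SN}. It also uses multiplicative weights \citep{PST}, Littlestone's Winnow update \citep{Lit}, and the logarithmic method of Bentley and Saxe \citep{BS}. The difficulty is that the perturbed leader is unstable when a supergradient of the fairness function gives a large weight to some packing. We cap the supergradients and compensate for the excess with extra coverage, which we show to be cheap on average. The lower bound places a sequence of hidden random sets, in the manner of \citep{KUW,Nem}, at each step of a pointer-chasing problem encoded in the fairness function.

\section{Model}
Let $V$ be the set of $n\ge2$ patient-donor pairs and $\mathscr C$ an arbitrary family of acceptable packings. We identify a packing with the set of pairs that it covers. As in \citep{CKS}, every pair belongs to some acceptable packing, and the problem is
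\begin{equation}
\OPT=\max\{F(q):q\in\mathsf{marginal}(\mathscr C)\},\qquad
\mathsf{marginal}(\mathscr C)=\operatorname{conv}\{\one_C:C\in\mathscr C\}.
\tag{FAIR}\label{fair}
\end{equation}
For a vector $w$ and a set $S$, we write $w(S)=\sum_{v\in S}w_v$, and $w|_S$ for $w$ with its entries outside $S$ set to zero. The \emph{mass} of $w\ge0$ is $\|w\|_1$. Minima, quotients, positive parts, and the product $\circ$ of vectors are coordinatewise.

\subsection{Fairness Metrics and the Solver}
A \emph{fairness function} is a concave nondecreasing $F:[0,1]^n\to[0,1]$. Examples are the average probability, the minimum probability, Nash social welfare written as a geometric mean, and weighted or group versions of these. Symmetry is not required. As in \citep{CKS}, we can compute values and supergradients of $F$; we need supergradients only at positive points.

We extend $F$ to all $x\ge0$ as $F(\min(x,\one))$. The extension is concave and nondecreasing. A supergradient of it at $x>0$ is obtained from one at $\min(x,\one)$ by zeroing the entries with $x_v\ge1$. Concavity and nonnegativity give $F(\alpha x)\ge\alpha F(x)$ for $\alpha\in[0,1]$.

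Given $w\ge0$, the \emph{solver} returns a $C\in\mathscr C$ maximizing $w(C)$. A \emph{round} is a batch of calls whose weights are all fixed before any of their answers is seen. We count real arithmetic operations and random samples at unit cost.

Let $\mathscr D$ consist of all subsets of acceptable packings, and put
\[
h(w)=\max_{C\in\mathscr D}w(C)\qquad(w\in\mathbb R^V).
\]
The function $h$ is nonnegative, nondecreasing, convex, and subadditive. A maximizer is found by calling the solver on $w^+$ and discarding the vertices of nonpositive weight.

A \emph{cover} of a vector $y\ge0$ is an explicit combination $\sum_C\alpha_C\one_C\ge y$ of acceptable packings with all $\alpha_C\ge0$. Its \emph{cost} is $\sum_C\alpha_C$. Covers can be added and scaled. Normalizing a cover of cost at most $1+\gamma$, where $\gamma\ge0$, gives a lottery of value at least $F(y)/(1+\gamma)$. One round of calls on the unit vectors finds a packing through each vertex. After this round every $y\ge0$ has a \emph{trivial cover} of cost $\|y\|_1$. In particular, $F(\one)/n\le\OPT\le F(\one)$.

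\subsection{When Is the Covering Index Small?}\label{sec:index}
The \emph{covering index} $\kappa$ is the least integer $k\ge1$ for which there is a union $S$ of at most $k$ acceptable packings with $|C\setminus S|\le k$ for all $C\in\mathscr C$. Our algorithm does not need to know it.

\begin{proposition}\label{prop:index}
Let $s=\max_{C\in\mathscr C}|C|$ and $\rho=\max_{q\in\mathsf{marginal}(\mathscr C)}\min_vq_v$. Then $\kappa\le\min\{\lceil\sqrt n\rceil,s,1+\rho^{-1}\ln n\}$. Moreover, in $O(\kappa\log n)$ rounds we can find an integer $1\le k\le n$ with $k=O(\kappa\log n)$, a partition $V=A\cup R$ with $h(\one_R)\le k$, and a cover of $\one_A$ of cost $k$.
\end{proposition}
\begin{proof}
The bound $\kappa\le s$ is immediate. If we draw $\lfloor\rho^{-1}\ln n\rfloor+1$ packings from a maximin lottery, the expected number of uncovered vertices is less than one. This gives the third bound.

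Now repeatedly choose a packing with the most uncovered vertices, and let $R_j$ be the uncovered set after $j$ choices. The numbers $h(\one_{R_j})$ are nonincreasing, so $h(\one_{R_j})\le n/j$. This gives the first bound.

The procedure stops at the first $k\ge1$ with $h(\one_{R_k})\le k$, and sets $R=R_k$. Let $S$ witness $\kappa$. Suppose that $h(\one_{R_j})\ge2\kappa$. Then the next packing covers at least $h(\one_{R_j})/2\ge|S\cap R_j|/(2\kappa)$ vertices of $S\cap R_j$, and this set is nonempty. This can happen at most $2\kappa\ln n+1$ times. Hence $k\le2\kappa(1+\ln n)+1$.
\end{proof}

\section{An Approximation Scheme with Few Rounds}

\begin{theorem}\label{thm:main}
Given an exact solver for $\mathscr C$, a fairness function $F$, and $\epsilon\in(0,1)$, a randomized algorithm outputs a lottery that is a $(1-\epsilon)$-approximation to \eqref{fair} with probability at least $1-2^{-n}$. It uses $O(\kappa\,\epsilon^{-8}\log^{29}(n/\epsilon))$ rounds. Its total number of solver calls, queries to $F$, and arithmetic operations is $\poly(n,1/\epsilon)$.
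\end{theorem}

It suffices to prove a $1-O(\epsilon)$ guarantee for $\epsilon\le1/10$. Throughout this section $L=\lceil C_0\log_2(n/\epsilon)\rceil$ for a large absolute constant $C_0$. We first give three subroutines.

\subsection{Subroutines}
Fix $U\subseteq V$ and independent exponential variables $\xi_v$, $v\in U$, with means $\beta_v>0$. For $w\in\mathbb R^U$, the set $C\in\mathscr D$ with $C\subseteq U$ that maximizes $(w+\xi)(C)$ is almost surely unique. Define
\[
\Psi(w)=\mathbb E\,h(w+\xi),\qquad x(w)=\mathbb E\,\one_C .
\]
The following properties are standard in the analysis of the perturbed leader \citep{KV,NB}.

\begin{lemma}\label{lem:noise}
The function $\Psi$ is convex and nondecreasing, $x(w)$ is a subgradient of it at $w$, and $h(w)\le\Psi(w)\le w\cdot x(w)+\Psi(0)$. For every $z\ge0$,
\[
x(w+z)\le e^{h(z/\beta)}\,x(w).
\]
\end{lemma}
\begin{proof}
The vector $\one_C$ is a subgradient of $h$ at $w+\xi$, and $h(w)\le h(w+\xi)\le w(C)+h(\xi)$. Taking expectations gives the first assertions.

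If a set $C$ is the maximizer for $w+z+\xi$, then it is also the maximizer for $w+z|_C+\xi$, since only weights outside $C$ have decreased. The density of $z|_C+\xi$ is at most $\exp(\sum_{v\in C}z_v/\beta_v)\le e^{h(z/\beta)}$ times that of $\xi$. Sum over the sets $C$ that contain a given vertex.
\end{proof}

The maximum of at most $n$ independent exponential variables of mean $\beta$ has expectation at most $\beta(1+\ln n)\le\beta L$. We use this to bound $\Psi(0)$.

To \emph{estimate} $x(w)$, we average independent samples of $\one_C$ obtained in one round. The estimate has a cover of cost one. We will need polynomially many estimates, each with inverse polynomial error in every coordinate. By Hoeffding's inequality, polynomially many samples make all of them accurate with probability at least $1-2^{-n}$. We assume this event from now on.

The second subroutine splits a set into a part that is cheap to cover and a part that meets every packing in few vertices. Its number of rounds does not depend on how large the packings are.

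\begin{lemma}\label{lem:split}
Given $U\subseteq V$, $g\ge0$, and $r\ge1$, in $O(rL^2)$ rounds we can find $U'\subseteq U$ with $h(\one_{U'})\le r$, together with a cover of $g|_{U\setminus U'}$ of cost $O(L\,g(U)/r)$.
\end{lemma}
\begin{proof}
Suppose first that $h(\one_U)\le2r$. We show that $O(rL)$ rounds and cost $O(g(U)/r)$ suffice. If $g(U)=0$, take $U'=\emptyset$. Otherwise use the common noise mean $\beta=1/(8L)$, so that $\Psi(0)\le r/4$. Set
\[
\gamma=\frac{\beta}{2r},\qquad \pi_v=\frac r{24}\Big(\frac{g_v}{g(U)}+\frac1{|U|}\Big)\quad(v\in U).
\]
Start at $w=\one_U$ and repeat the following step $\lceil50/\gamma\rceil$ times. Compute an estimate $\hat x$ of $x(w)$ with error at most $1/(48n)\le\pi_v/2$. Let $S=\{v\in U:\hat x_v\ge\pi_v\}$, and replace $w$ by $w-\gamma\one_S$. At the end, let $U'=\{v\in U:w_v\ge1/2\}$.

Since $h(\gamma\one_S/\beta)\le1$, Lemma~\ref{lem:noise} shows that a step decreases $\Psi$ by at least
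\[
\gamma\,\one_S\cdot x(w-\gamma\one_S)\ \ge\ (\gamma/e)\,\one_S\cdot x(w).
\]
Initially $\Psi\le9r/4$, and $\Psi$ is never negative. So some step has $\one_S\cdot x(w)\le9er/200<r/8$. Every step has $\one_{U\setminus S}\cdot x(w)\le\frac32\pi(U)=r/8$. As $w\le\one$, at that step $\Psi(w)\le w\cdot x(w)+\Psi(0)\le r/2$. Weights only decrease, so the final $w$ satisfies $h(\one_{U'})\le2h(w)\le r$.

A vertex outside $U'$ belonged to $S$ in more than $1/(2\gamma)$ steps. The sum of all the estimates, multiplied by $48\gamma g(U)/r$, therefore dominates $g|_{U\setminus U'}$. This is a cover of cost $O(g(U)/r)$.

For general $U$, start from the singleton subsets of $U$. Pair up the current sets, and replace each pair by the result of applying the special case to its union. Every current set $S$ has $h(\one_S)\le r$, so the special case applies by subadditivity. The unions in one stage are disjoint and are handled in parallel, at total cost $O(g(U)/r)$. After at most $L$ stages a single set $U'$ remains.
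\end{proof}

We next normalize the objective. The case $F(\one)=0$ is trivial. Otherwise, we try $O(\log n)$ scalings of $F$ in parallel and keep the best lottery, so we may assume $1/2\le\OPT\le1$. Put
\[
f(u)=\min\{1,\ F(u+(\epsilon/n)\one)\}.
\]
This function is concave and nondecreasing, with values in $[0,1]$. A supergradient $z$ of $\min\{1,F\}$ at $u+(\epsilon/n)\one$ is a supergradient of $f$ at $u$. It is nonnegative, and the supergradient inequality at the origin gives $\|z\|_1\le n/\epsilon$.

An \emph{offer} $(a,c)$ is a pair of nonnegative vectors. It allows us to buy any additional coverage $0\le d\le a$ for the payment $c\cdot d$. Purchases are a bookkeeping device: at the end we must find a cover of everything that was bought.

\begin{lemma}\label{lem:buy}
Given $b\ge0$ and offers $(a^i,c^i)$, we can find purchases $0\le d^i\le a^i$ and a vector $z\ge0$ such that $u=b+\sum_id^i$ satisfies
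\[
f(q)+\sum_ic^i\cdot d^i+\sum_ia^i\cdot(z-c^i)^+\ \le\ f(u)+z\cdot(q-b)+\epsilon\qquad\text{for all }q\ge0.
\]
This takes no solver calls, and time polynomial in $n$, $1/\epsilon$, the number of offers, and their largest entry.
\end{lemma}
\begin{proof}
Run projected supergradient ascent on $f(b+\sum_id^i)-\sum_ic^i\cdot d^i$ over the box of purchases. Let $d^i_\tau$ be the iterates, and let $z_\tau$ be the supergradient of $f$ used at $u_\tau=b+\sum_id^i_\tau$. After $N$ iterations, the average regret of this method on the linearized objectives is $O(1/\sqrt N)$ times the diameter of the box times the largest gradient norm \citep{Zin}. Thus, for a polynomial $N$,
\[
\frac1N\sum_\tau\sum_i(z_\tau-c^i)\cdot(\tilde d^i-d^i_\tau)\le\epsilon\qquad\text{whenever }0\le\tilde d^i\le a^i\text{ for all }i.
\]
Let $z$ and $d^i$ be the averages of $z_\tau$ and $d^i_\tau$. Take $\tilde d^i_v=a^i_v$ if $z_v>c^i_v$, and $\tilde d^i_v=0$ otherwise. Add the average over $\tau$ of $f(q)\le f(u_\tau)+z_\tau\cdot(q-u_\tau)$, and use the concavity of $f$.
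\end{proof}

\subsection{The Algorithm}
Compute $k$, $A$, and $R$ as in Proposition~\ref{prop:index}, and set
\[
J=\lceil L^5/\epsilon\rceil,\qquad\theta=\frac{\epsilon}{L^4},\qquad\eta=\frac{\epsilon^2}{J},\qquad B=\frac{L^2J}{\theta\epsilon},\qquad W=L^2B.
\]
Let $T$ be the least number of the form $2^jJ$ that is at least $kWL/\epsilon^2$. Then $T=O(kL^{14}/\epsilon^5)$, so $L\ge\log_2(8nT/\epsilon^2)$ if $C_0$ is large enough. From now on, $\Psi$ and $x(\cdot)$ refer to noise on all of $V$, with mean $W/\epsilon$ on $R$ and mean $1/n$ on $A$. Hence
\begin{equation}\label{eq:psi0}
\Psi(0)\le kLW/\epsilon+1\le2\epsilon T.
\end{equation}

The algorithm runs for $T$ steps. It maintains weights $Z$, prices $p$ supported on $A$, and a vector $g$ supported on $R$. The vector $g$ is its guess at where an optimal lottery puts probability. Initially
\[
Z_0=0,\qquad p_1=\one_A/n,\qquad g_1=(\epsilon^2/n)\one_R.
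\]
The guess is stored as a sum of $g_1$, some \emph{fresh} mass, and several \emph{pieces} $g^j$. Each piece has a price vector $c^j$ supported on $R$. Step $t$ is as follows.
\begin{enumerate}
\item Compute an estimate $x_t$ of $x(Z_{t-1}+p_t)$ with error at most $\epsilon/(2T+2n/\epsilon)$.
\item Apply Lemma~\ref{lem:buy} to $b=x_t|_R$ with the offers $(\one_A,p_t)$, $(\one_R,\one_R/\epsilon)$, and $(2g^j,c^j)$ for each piece. Call the results $u_t$ and $z$. Let $y_t$ be the purchase from the first offer, and let $P_t$ be the total payment.
\item Let $c_t=\sum_jc^j$ and $\hat z=\min(z,\one_R/\epsilon)$. Split $\hat z$ into $z_t=\min(\hat z,c_t)$ and $\lambda_t=(\hat z-c_t)^+$.
\item Set $Z_t=Z_{t-1}+p_t+z_t$ and $p_{t+1}=p_t\circ(\one+\epsilon(y_t-x_t))$. Add $\eta\,\lambda_t\circ g_t$ to the fresh mass.
\item Update the pieces and their prices as described below, and call the resulting guess $g_{t+1}$.
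\end{enumerate}

\paragraph{Forming pieces.}
Group the steps into blocks of $J$ steps, numbered from $1$. Suppose a block other than the last has just ended, and its number is an odd multiple of $2^j$. Add together the fresh mass and the pieces of levels $0,\dots,j-1$, and replace them by one piece $g^j$ of level $j$. As in a binary counter, this piece collects the mass created during $2^j$ blocks, and it lives for the next $2^j$ blocks. At most $L$ pieces exist at a time.

\paragraph{Pruning a new piece.}
Start with $U=R$. For $r=2^j,2^{j-1},\dots,1$, apply Lemma~\ref{lem:split} to $(U,g^j,r)$ and replace $U$ by the returned set. If at that point $g^j(U)\ge Lr$, set $g^j$ to zero on $U$ and stop.

\paragraph{Pricing a piece.}
Divide the life of a piece of level $j$ into $J$ epochs of $2^j$ steps. For this piece, each $v\in R$ has a \emph{list price} $\omega_v$, initially $2^{-j}$.

At the start of an epoch, for each list price $\sigma$ that occurs, apply Lemma~\ref{lem:split} to $(\{v:\omega_v=\sigma\},g^j,B/\sigma)$. These applications run in parallel. Vertices in the returned sets are \emph{charged}, and have $c^j_v=\omega_v$ during the epoch. The other vertices have $c^j_v=0$.

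At the end of the epoch, double $\omega_v$ if $v$ was charged, $\omega_v<1/\epsilon$, and the average purchase at $v$ from this piece exceeded $\theta g^j_v$. List prices stay below $2/\epsilon\le B$ and take at most $L$ different values.

\subsection{Analysis}
We begin with the inequality that each step provides.

\begin{lemma}\label{lem:step}
Each block creates fresh mass at most $\epsilon^2$. For every step $t$ and every $q\in[0,1]^V$,
\begin{equation}\label{eq:step}
f(q)+P_t+z_t\cdot x_t+2\lambda_t\cdot g_t\ \le\ f(u_t)+(p_t+z_t+\lambda_t)\cdot q+5\epsilon .
\end{equation}
In particular, $P_t+z_t\cdot x_t+2\lambda_t\cdot g_t\le2$.
\end{lemma}
\begin{proof}
Assume inductively that every earlier step created mass at most $\eta$. Then $g_1$ and the fresh mass together have mass at most $2\epsilon^2$. Since $0\le q\le\one$,
\[
z\cdot q-\one_A\cdot(z-p_t)^+-\one_R\cdot(z-\one_R/\epsilon)^+\le(p_t+\hat z)\cdot q .
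\]
Also $z\cdot b\ge z_t\cdot x_t$. Finally, $\lambda_t\le(z-c^j)^+$ for each $j$, and $\|\lambda_t\|_\infty\le1/\epsilon$. Therefore
\[
\sum_j2g^j\cdot(z-c^j)^+\ge2\lambda_t\cdot g_t-4\epsilon .
\]
Substituting these three bounds into Lemma~\ref{lem:buy} gives \eqref{eq:step}. Taking $q=0$ gives the last assertion. Thus step $t$ creates mass $\eta\lambda_t\cdot g_t\le\eta$, which completes the induction.
\end{proof}

\begin{lemma}\label{lem:pieces}
Every step satisfies $h(c_t)\le W$. The sum of all purchases on $R$ has a cover of cost $O(\epsilon T)$. Maintaining the pieces takes $O(TBL^3)$ rounds in total.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split}, each list price $\sigma$ of each piece contributes at most $\sigma\cdot B/\sigma=B$ to $h(c_t)$. Hence $h(c_t)\le L^2B=W$.

For a piece of level $j$, pruning takes $O(2^jL^2)$ rounds and each epoch takes $O(2^jBL^2)$ rounds. This is $O(BL^2)$ rounds per step of its life. The lifetimes of all pieces sum to at most $LT$, which gives the bound on rounds.

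Next, a pruned piece has a cover of cost $O(L^3)$. Its initial mass is at most $2^j$ by Lemma~\ref{lem:step}. Together with the stopping rule, this shows that every application of Lemma~\ref{lem:split} during pruning has $g^j(U)\le2Lr$, and so costs $O(L^2)$. There are at most $L$ applications. What is left at the end is either deleted, or has mass below $L$ and is covered trivially.

We now divide the purchases on $R$ into three kinds.

\emph{Purchases at a price of at least $1/\epsilon$.} These include all purchases from the second offer. Since $P_t\le2$, they have mass at most $2\epsilon$ per step. Their trivial cover costs at most $2\epsilon T$.

\emph{Purchases at uncharged vertices.} For a given piece, $\omega\cdot g^j\le1$ initially. The doublings at the end of an epoch increase $\omega\cdot g^j$ by at most $1/\theta$ times the average payment in that epoch. So $\omega\cdot g^j\le1+2J/\theta$ throughout. In any epoch, the restriction of $g^j$ to the uncharged vertices therefore has a cover of cost
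\[
O(L\,\omega\cdot g^j/B)=O(\epsilon/L).
\]
Each step buys at most twice this restriction.

\emph{The remaining purchases.} Fix a piece and a vertex $v$. In at most $L$ epochs $\omega_v$ doubles, and there the average purchase is at most $2g^j_v$. In every other epoch, the average purchase of the present kind is at most $\theta g^j_v$. Averaged over the life of the piece, these purchases are thus at most $(\theta+2L/J)g^j$. Covering them costs $O(L^3)(\theta+2L/J)=O(\epsilon/L)$ per step.

As the lifetimes sum to at most $LT$, the last two kinds cost $O(\epsilon T)$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q$ be optimal for \eqref{fair}. Then $f(q)\ge\OPT$, and $w\cdot q\le h(w)$ for all $w$. Since $P_t\ge p_t\cdot y_t$, inequality \eqref{eq:step} gives
\begin{equation}\label{eq:three}
\OPT-f(u_t)\le(p_t+z_t)\cdot(q-x_t)+p_t\cdot(x_t-y_t)+\lambda_t\cdot(q-2g_t)+5\epsilon .
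\end{equation}
We show that each of the three inner products sums over $t$ to at most $O(\epsilon T)$.

\paragraph{The prices on $A$.}
We have $\|p_{t+1}\|_1-\|p_t\|_1=\epsilon\,p_t\cdot(y_t-x_t)\le2\epsilon$ and $\|p_1\|_1\le1$. Hence $\|p_t\|_1\le2T$ throughout, and $\sum_tp_t\cdot(x_t-y_t)\le1/\epsilon\le\epsilon T$.

\paragraph{The perturbed leader.}
Write $x_t^\circ=x(Z_{t-1}+p_t)$. The vector $z_t$ is supported on $R$, and $h(z_t)\le W$ by Lemma~\ref{lem:pieces}. So Lemma~\ref{lem:noise} gives $x(Z_t)\le e^\epsilon x_t^\circ$. Using the subgradient inequality twice, then the accuracy of $x_t$ and the bound $z_t\cdot x_t\le2$, we obtain
\[
\Psi(Z_t)-\Psi(Z_{t-1})\le p_t\cdot x_t^\circ+z_t\cdot x(Z_t)\le(p_t+e^\epsilon z_t)\cdot x_t^\circ\le(p_t+z_t)\cdot x_t+5\epsilon .
\]
Since $Z_T\cdot q\le\Psi(Z_T)$, summing and using \eqref{eq:psi0} gives $\sum_t(p_t+z_t)\cdot(q-x_t)\le7\epsilon T$.

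\paragraph{The guess.}
Consider the potential
\[
\Phi(g)=\sum_{v\in R}q_v\ln(ng_v/\epsilon^2)-\|g\|_1 .
\]
We always have $\epsilon^2/n\le g_v\le T$ on $R$, so each logarithm lies in $[0,L]$. Hence $\Phi\le Lq(R)\le kL$ throughout, while $\Phi(g_1)\ge-1$.

Merging pieces does not change $g$. A deletion on a set $U$ during pruning decreases the first term of $\Phi$ by at most $Lq(U)\le Lh(\one_U)\le Lr$. It removes mass at least $Lr$, so it does not decrease $\Phi$. Finally, $\eta\lambda_t\le\one$, and $\ln(1+a)\ge a/2$ on $[0,1]$. Adding the fresh mass in step $t$ therefore increases $\Phi$ by at least $\frac\eta2\lambda_t\cdot(q-2g_t)$. It follows that
\[
\sum_t\lambda_t\cdot(q-2g_t)\le2(kL+1)/\eta\le4\epsilon T.
\]

\paragraph{The lottery.}
Let bars denote averages over the $T$ steps. By \eqref{eq:three} and concavity, $f(\bar u)\ge\OPT-O(\epsilon)$. It remains to cover $\bar u$.

For $x,y\in[0,1]$ we have
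\[
\ln(1+\epsilon(y-x))\ge\epsilon(y-x)-\epsilon^2(y-x)^2\ge\epsilon\big((1-\epsilon)y-(1+\epsilon)x\big).
\]
For $v\in A$, the logarithm of $p_{T+1,v}/p_{1,v}$ is at most $L$. Summing the last inequality over $t$ thus gives
\[
\bar y\le(1+3\epsilon)\,\bar x|_A+\frac{2L}{\epsilon T}\,\one_A .
\]
The last term has a cover of cost $2kL/(\epsilon T)\le2\epsilon$, and $\bar x$ has a cover of cost one. The vector $\bar u$ is the sum of $\bar y$, $\bar x|_R$, and the average purchase on $R$. By Lemma~\ref{lem:pieces}, $\bar u+(\epsilon/n)\one$ therefore has a cover of cost at most $1+O(\epsilon)$.

The algorithm normalizes this cover and outputs it. Its value is at least $f(\bar u)/(1+O(\epsilon))\ge(1-O(\epsilon))\OPT$. The number of rounds is $O(TBL^3)=O(\kappa L^{29}/\epsilon^8)$. All offers have polynomially bounded entries, so the total work is polynomial.
\end{proof}

The next section proves that the factor $\kappa$ cannot be improved.

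\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $c\ge1$. There is a constant $c_0>0$ such that the following holds for all sufficiently large $K$ and all even $n$ with $K\le c_0(n/\ln n)^{3/7}$. There is a fairness function $F$, computable by a linear program of size polynomial in $n$, with this property. For every randomized algorithm that accesses $\mathscr C$ only through at most $c_0K$ rounds of at most $n^c$ calls each, there are a family $\mathscr C$ with $\kappa\le K$ and an exact solver on which the algorithm outputs an $\alpha$-approximate lottery with probability $O(1/n)$. The algorithm may know $F$ and use unlimited computation.
\end{theorem}

\section{A Lower Bound on the Number of Rounds}
The compatibility graph consists of $n/2$ disjoint 2-cycles, which we call \emph{units}. A packing is a set of units, and we index weights and probabilities by units. The fairness function will reward coverage of any \emph{route} through a layered network. One route is an acceptable packing, but each of its steps stays hidden for many rounds after the previous step is found.

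Let $\Gamma>60/\alpha$ be a sufficiently large integer constant, and put
\[
k=\lfloor K^{1/3}/\Gamma\rfloor,\quad D=k^2,\quad\ell=\lceil(c+4)\ln n\rceil,\quad a=\Gamma^2k^2\ell,\quad\Delta=3\Gamma k\ell,\quad M=\lceil n^3e^{2\ell}\rceil .
\]
For large $K$ we have $k\ge2$. Choose disjoint sets of units $V_1,\dots,V_D$, called \emph{levels}, each arranged in $4ka$ rows of length $a/\ell$. They contain $4\Gamma^4k^7\ell\le n/2$ units in all if $c_0$ is small. The remaining units are ignored by $F$ and may be added to any packing, so we disregard them.

We use Bernstein's inequality in the following form. A sum of independent $[0,1]$-valued variables with mean $\nu$ differs from $\nu$ by more than $\sqrt{2\nu\ell}+\ell$ with probability at most $2e^{-\ell}$. For $\nu\le a$, this deviation is at most $\Delta$.

\subsection{The Fairness Function}

\begin{lemma}\label{lem:tables}
There are sets $Z_i(\mu)\subseteq V_i$ of size $4ka$ and sets $Y_i(\mu,\mu')\subseteq Z_i(\mu)$, for $i\in[D]$ and $\mu,\mu'\in[M]$, with the following properties.
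\begin{enumerate}
\item[(a)] For each $i$ and each $S\subseteq V_i$ with $|S|\le3a$, at most a $3e^{-\ell}$ fraction of the $\mu$ satisfy $|S\cap Z_i(\mu)|>7\ell$.
\item[(b)] For each $i$, $\mu$, and $\omega\in[0,1]^{V_i}$, at most a $3e^{-\ell}$ fraction of the $\mu'$ satisfy $\omega(Y_i(\mu,\mu'))>\omega(Z_i(\mu))/(4k)+\Delta$.
\item[(c)] Each $Y_i(\mu,\mu')$ has between $0.9a$ and $2a$ units, and $|Y_i(\mu,\mu')\cap Y_i(\mu,\mu'')|\le a/5$ whenever $\mu'\ne\mu''$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form $Z_i(\mu)$ by choosing one uniform unit from each row of $V_i$. Form $Y_i(\mu,\mu')$ by keeping each unit of $Z_i(\mu)$ with probability $1/(4k)$. All choices are independent.

In (a), the mean of $|S\cap Z_i(\mu)|$ is at most $3\ell$. In (b), condition on $Z_i(\mu)$; the mean of $\omega(Y_i(\mu,\mu'))$ is then $\omega(Z_i(\mu))/(4k)\le a$. For a fixed $S$ or $\omega$, each index is therefore exceptional independently with probability at most $2e^{-\ell}$. By Hoeffding's inequality, the exceptional fraction exceeds $3e^{-\ell}$ with probability at most $e^{-2n^3}$.

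There are at most $2^n$ sets $S$. The condition in (b) is a linear threshold function of the indicator vector of $Y_i(\mu,\mu')$, and there are at most $2^{n^2}$ threshold functions on at most $n/2$ Boolean variables. Since $DM$ is polynomial in $n$, a union bound gives (a) and (b) with probability $1-o(1)$.

In (c), the mean size is $a$ and the mean overlap is $a/(4k)\le a/8$. By Chernoff bounds, (c) fails with probability at most $DM^3e^{-\Omega(a)}=e^{O(\ell)-\Omega(\Gamma^2\ell)}$, with absolute implied constants. This is $o(1)$ for large $\Gamma$.
\end{proof}

Fix such sets. A \emph{route} is a sequence $\pi=(\pi_0,\dots,\pi_D)\in[M]^{D+1}$ with $\pi_0=1$, and its units are $Y(\pi)=\bigcup_iY_i(\pi_{i-1},\pi_i)$. Define
\[
F(x)=\frac1n\max\Big\{\sum_\pi\varphi_\pi:\ \varphi\ge0,\ \sum_\pi\varphi_\pi\one_{Y(\pi)}\le x\Big\}.
\]
This function is concave and nondecreasing, with values in $[0,1]$ on the cube. Routes are paths in a layered network with at most $DM^2$ arcs, and the constraints are linear in the arc flows. So $F$ is computed by a linear program of polynomial size.

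\subsection{The Acceptable Packings}
Choose a uniformly random route $(\mu_0,\dots,\mu_D)$, and write $Z_i=Z_i(\mu_{i-1})$ and $Y_i=Y_i(\mu_{i-1},\mu_i)$. For $i\in[D]$ and $j\in[k]$, independently form $X_{i,j}$ by keeping each unit of $Z_i$ with probability $1/(4k)$. Let $t_j=2(k-j+1)\Delta$, so that $t_1=6a/\Gamma\le a$.

A packing has \emph{type} $(i,j)$ if it is of the form
\[
Y_1\cup\dots\cup Y_{i-1}\ \cup\ (X_{i,j}\cup Q)\ \cup\ S_{i+1}\cup\dots\cup S_D,
\]
where $Q\subseteq V_i$ has $|Q|\le t_j$, and each $S_{i'}\subseteq V_{i'}$ has $|S_{i'}|\le3a$ and $|S_{i'}\cap Z_{i'}|\le7\ell$. Order the types lexicographically. Let $Y_1\cup\dots\cup Y_D$ be the only packing of one further, last type. The family $\mathscr C$ consists of all subsets of these packings.

The last type shows that $\OPT\ge1/n$. Packings of type $(1,1)$ can be chosen separately on each level. Covering $V_1$ takes $\lceil|V_1|/t_1\rceil$ of them, and covering any other level $V_i$ takes at most $\lceil|V_i|/(3a)\rceil+\lceil4ka/(7\ell)\rceil$. Both numbers are at most $\Gamma^3k^3$. Hence $\kappa\le K$.

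Given $w\ge0$, the solver returns an optimal packing of the earliest possible type. For each $S_{i'}$ it uses the $3a$ heaviest units of $V_{i'}$, with ties broken by index, whenever that set is allowed. It resolves all other ties by a fixed rule within each level.

Each unit of $Z_i$ lies in $\bigcup_jX_{i,j}$ independently with probability at most $1/4$. By Chernoff bounds, for large $\Gamma$ the following holds with probability at least $1-1/n$:
\begin{equation}\label{eq:typical}
|X_{i,j}|\le2a\quad\text{and}\quad\Big|Y_i(\mu_{i-1},\mu')\cap\bigcup_{j'}X_{i,j'}\Big|\le0.3\,|Y_i(\mu_{i-1},\mu')|\qquad\text{for all }i,j,\mu'.
\end{equation}
In that case every acceptable packing has at most $3a$ units in each level.

\subsection{Hiding the Route}
Fix the algorithm's random choices. For small $c_0$ we have $c_0K\le(D-1)k$, so we may index its rounds by the pairs $(i,j)\in[D-1]\times[k]$ in lexicographic order.

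In round $(i,j)$, the \emph{restricted solver} follows the rules above with two changes. It considers only the types up to $(i,j)$, and it ignores the constraints $|S_{i'}\cap Z_{i'}|\le7\ell$ for $i'>i$. Its answers depend only on $\mu_0,\dots,\mu_{i-1}$ and on the sets $X_{i',j'}$ with $(i',j')\le(i,j)$.

\begin{lemma}\label{lem:hide}
With probability $1-O(1/n)$, the algorithm receives the same answers from the solver and from the restricted solver.
\end{lemma}
\begin{proof}
Run the algorithm with the restricted solver, and consider a query $w$ in round $(i,j)$. Condition on $\mu_0,\dots,\mu_{i-1}$ and on the sets $X_{i',j'}$ with $(i',j')<(i,j)$. This fixes $w$. The labels $\mu_i,\dots,\mu_D$ remain uniform, and $X_{i,j},\dots,X_{i,k}$ remain independent samples from $Z_i$.

For each positive entry $\lambda$ of $w|_{V_i}$, let $\omega^\lambda=\min(w|_{V_i},\lambda\one)/\lambda$ and $\nu^\lambda=\omega^\lambda(Z_i)/(4k)$. By Lemma~\ref{lem:tables}(a,b) and Bernstein's inequality, both of the following hold except with probability at most $3n^2e^{-\ell}$.
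\begin{enumerate}
\item[(i)] For every $i'>i$, at most $7\ell$ of the $3a$ heaviest units of $V_{i'}$ lie in $Z_{i'}$.
\item[(ii)] For every such $\lambda$ we have $\omega^\lambda(X_{i,j})\ge\nu^\lambda-\Delta$, and $\omega^\lambda(X)\le\nu^\lambda+\Delta$ for each $X\in\{X_{i,j+1},\dots,X_{i,k},Y_i\}$.
\end{enumerate}
There are at most $n^{c+1}$ queries. So with probability $1-O(1/n)$, statements (i) and (ii) hold for all of them, and \eqref{eq:typical} holds as well. We show that the two solvers then agree on $w$.

By (i), ignoring the constraints on later levels changes nothing for the types up to $(i,j)$. It remains to show that no later type is better than $(i,j)$. For $X\subseteq V_i$ and an integer $t\ge0$, let $v(X,t)$ be the largest value of $w(X\cup Q)$ over $Q\subseteq V_i$ with $|Q|\le t$. Then
\[
v(X,t)=\min_{\lambda\ge0}\Big\{t\lambda+\sum_{e\in V_i}(w_e-\lambda)^++\sum_{e\in X}\min(w_e,\lambda)\Big\}.
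\]
Indeed, the expression equals $w(X)+t\lambda+\sum_{e\in V_i\setminus X}(w_e-\lambda)^+$, and the minimum of its last two terms is the sum of the $t$ largest weights outside $X$. The minimum is attained at zero or at an entry of $w|_{V_i}$.

Take a minimizing $\lambda$ for $(X_{i,j},t_j)$. We have $t_j\ge2\Delta$, and $t_j-t_{j'}\ge2\Delta$ for $j'>j$. Substituting this $\lambda$, and using (ii) if $\lambda>0$, gives
\[
v(X_{i,j},t_j)\ge v(X_{i,j'},t_{j'})\quad(j'>j),\qquad v(X_{i,j},t_j)\ge v(Y_i,0)=w(Y_i).
\]
Compare a packing of a later type with the best packing of type $(i,j)$. They agree on the levels before $i$. On level $i$, the later packing is no heavier by the last display. On each later level it has at most $3a$ units, whereas by (i) the packing of type $(i,j)$ has the $3a$ heaviest. The solvers therefore agree, and by induction on the rounds the two runs coincide.
\end{proof}

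\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Carath\'eodory's theorem, we may assume that the algorithm outputs a lottery on at most $n$ packings. It fails if one of them is not acceptable. In the run with the restricted solver, these packings are independent of $\mu_{D-1}$. By Lemma~\ref{lem:tables}(a), with probability $1-O(1/n)$ each of them that has at most $3a$ units in $V_D$ has at most $7\ell$ units in $Z_D$. Assume this event, the event \eqref{eq:typical}, and the event of Lemma~\ref{lem:hide}. Let
\[
H=Z_D\cup\bigcup_{i<D}\Big(Z_i\setminus\big(Y_i\cup\textstyle\bigcup_jX_{i,j}\big)\Big).
\]

Every route $\pi$ has $|Y(\pi)\cap H|\ge a/3$. If $\pi$ agrees with $\mu$ through index $D-1$, then its level-$D$ set lies in $Z_D$ and has at least $0.9a$ units. Otherwise, let $i<D$ be the first index with $\pi_i\ne\mu_i$. Then $Y_i(\mu_{i-1},\pi_i)\subseteq Z_i$. By \eqref{eq:typical} and Lemma~\ref{lem:tables}(c), at least $0.7\cdot0.9a-a/5>a/3$ of its units lie in $H$. Summing the constraints that define $F$ over the units of $H$ now gives $F(x)\le3x(H)/(an)$.

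On the other hand, an acceptable packing has at most $t_1+7\ell(D-1)$ units in $H\setminus Z_D$. If the output lottery is feasible, its marginals $x$ therefore satisfy $x(H)\le t_1+7\ell D\le20a/\Gamma$. Hence
\[
F(x)\le\frac{60}{\Gamma n}<\alpha\,\OPT.
\]
The algorithm thus succeeds with probability $O(1/n)$ over the random family and its own random choices. By averaging, the same bound holds for some fixed family.
\end{proof}

For fixed accuracy, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case number of rounds up to polylogarithmic factors whenever $\kappa=O((n/\log n)^{3/7})$. In terms of $n$ alone they leave a gap between the exponents $3/7$ and $1/2$. The powers of $1/\epsilon$ and $\log n$ in Theorem~\ref{thm:main} are large, and we do not claim that the algorithm is practical as stated.

\end{document}
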